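\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}

\title[On conical isomorphisms]{On conical isomorphisms for the positive cones of $\ell_p$ and $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a Banach space which contains a cone conically isomorphic to the positive cone of a Banach lattice $E$ must contain $E$. For $1<p<\infty$ we prove that the answer is yes for $E=\ell_p$ and, unless $p=2$, no for $E=L_p[0,1]$. The least distortion of a counterexample is $2^{1-1/p}$.
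\end{abstract}

\subjclass[2020]{Primary 46B03; Secondary 46B25, 46B40, 46B42}
\keywords{conical isomorphism, normal cone, Banach lattice, cone-convex function}

\maketitle

\section{Introduction}

A conical isomorphism is an additive, positively homogeneous homeomorphism between two cones. Such maps transport cone-convex functions from one space to another. Le\'sniewski \cite{les} uses them to move a cone-convex function without a directional derivative from $c_0$ to a Banach space $Y$.

In \cite{les} the conical isomorphism is the restriction of a linear embedding, although the transport needs only the map between the cones. This suggests the following question. If the positive cone of a Banach lattice $E$ is conically isomorphic to a cone in $Y$, must $Y$ contain a subspace isomorphic to $E$?

At the two ends of the scale of sequence spaces the answers are known, and they are opposite.

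\begin{theorem}[\cite{milman}; see also Theorem 4.5 of \cite{cmpx}]
A Banach space contains a closed cone conically isomorphic to $\ell_1^+$ if and only if it is not reflexive.
\end{theorem}

\begin{theorem}[\cite{px}]\label{thm:px}
A Banach space contains a cone conically isomorphic to $c_0^+$ if and only if it contains a subspace isomorphic to $c_0$.
\end{theorem}

Here we answer the question for $\ell_p$ and $L_p$, $1<p<\infty$. We know of no earlier treatment of these cases. Theorem \ref{thm:A} shows that a conical copy of $\ell_p^+$ always forces a linear copy of $\ell_p$. It applies to every Banach lattice with a nontrivial upper estimate, and it contains Theorem \ref{thm:px}. Theorem \ref{thm:B} shows that for $p\ne2$ the cone $L_p^+$ is conically isomorphic to a closed normal cone in a superreflexive space which does not contain $L_p$. The distortion in this example is $2^{1-1/p}$, and no smaller value is possible.

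Positive operators between lattices which are bounded below on the positive cone were studied by Hern\'andez and Kalton \cite{hk}. Lower bounds on the positive cone also occur in \cite{ma}. Our range space is an arbitrary Banach space, and this matters in both theorems. The statement on $\ell_p$ would be immediate if every normalized weakly null sequence had an unconditional subsequence, but Maurey and Rosenthal \cite{mr} showed that this is false. An operator from $L_p$ to itself which is a conical isomorphism on $L_p^+$ is a sign embedding, so it preserves a copy of $L_p$ by Theorem 3.4 of \cite{djs}.

Our construction borrows several ideas. The coding of finite sequences comes from \cite{mr}. The plan of shrinking a sparse family of peaked functions which meets every copy of the space is modelled on Talagrand's work on $L_1$ \cite{tal}. Additive limits of square functions come from Section 9 of \cite{jmst}, and the argument that such a limit is atomic when $p<2$ follows Kalton \cite{kalton}.

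Section 2 fixes the notation and lists the results we quote. Section 3 treats general properties of conical isomorphisms. In Section 4 we construct the space and the cone used for $L_p$. The main results are stated and proved in Section 5.

\section{Notations and preliminaries}

All spaces are real, and operators are bounded and linear. A \emph{cone} is a nonempty set closed under addition and under multiplication by nonnegative scalars. A cone $K$ in a Banach space is \emph{normal} if there is $c>0$ such that $\|x+y\|\ge c\|x\|$ for all $x,y\in K$.

\begin{definition}[see \cite{cmpx,les}]
Let $P$ and $K$ be cones in Banach spaces. A \emph{conical isomorphism} of $P$ onto $K$ is an additive, positively homogeneous bijection $i:P\to K$ such that $i$ and $i^{-1}$ are continuous. If $K\subset Y$, we say that $P$ \emph{embeds conically} in $Y$.
\end{definition}

\begin{definition}
Let $A$ be a convex subset of a linear space and let $K\subset Y$ be a cone. A function $F:A\to Y$ is \emph{$K$-convex} if
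$$\lambda F(x)+(1-\lambda)F(y)-F(\lambda x+(1-\lambda)y)\in K$$
for $x,y\in A$ and $\lambda\in[0,1]$. Its \emph{directional derivative} $F'(x_0;h)$ is the norm limit of $(F(x_0+th)-F(x_0))/t$ as $t\downarrow0$.
\end{definition}

A Banach lattice $E$ with positive cone $E_+$ has an \emph{upper $r$-estimate} if there is a constant $B$ such that $\|\sum x_i\|\le B(\sum\|x_i\|^r)^{1/r}$ for all finite disjoint families $\{x_i\}$. A \emph{positive block sequence} of $\{e_n\}$ is a sequence of nonzero combinations of the $e_n$ with nonnegative coefficients and successive finite supports.

Throughout, $1<p<\infty$, $q=p/(p-1)$ and $L_p=L_p[0,1]$. The letter $C$ and the symbol $O(\cdot)$ involve constants which depend only on $p$ and may change from line to line. We write $|A|$ for Lebesgue measure, $\langle g,y\rangle=\int gy$, and
$$\tau_Hy=\max\{-H,\min\{y,H\}\}.$$
The symbols $\zeta_i,\zeta_J$ denote signs, and $\E$ is the average over independent uniform choices of them.

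Let $\mathcal I_n$ be the family of dyadic intervals of length $2^{-n}$, and let $h_J$ be the Haar function with $|h_J|=\one_J$. The Haar system is an unconditional basis of $L_p$, and
\begin{equation}\label{eq:haar}
C^{-1}\Big\|\sum c_Jh_J\Big\|_p\le\Big\|\Big(\sum c_J^2\one_J\Big)^{1/2}\Big\|_p\le C\Big\|\sum c_Jh_J\Big\|_p
\end{equation}
(see \cite{lt}). If $Z=\sum\zeta_ic_i$ and $v=\sum c_i^2$, the Khintchine and Paley--Zygmund inequalities give
\begin{equation}\label{eq:kh}
\begin{gathered}
\E|Z|^p\le Cv^{p/2},\qquad \E|Z|^{2p}\le Cv^p,\\
\min\{v^{1/2},H\}^p\le C\,\E|\tau_HZ|^p.
\end{gathered}
\end{equation}
We also use that $L_p$ has type $2$ for $p>2$, that weakly convergent sequences in $L_1$ are uniformly integrable, and the following two results.

\begin{lemma}[Lemma A1.1 of \cite{ds}]\label{lem:ds}
Let $f_n$ be nonnegative measurable functions on a probability space. There are $g_k\in\operatorname{conv}\{f_n:n\ge k\}$ which converge almost everywhere to a function with values in $[0,\infty]$.
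\end{lemma}

\begin{theorem}[\cite{beau}]\label{thm:beau}
Let $(A_0,A_1)$ be an interpolation couple in which $A_0$ is uniformly convex, and let $0<\theta<1$. Then the real interpolation space $(A_0,A_1)_{\theta,p}$ is superreflexive.
\end{theorem}

\section{Conical isomorphisms}

Let $E$ be a Banach lattice and let $i:E_+\to K\subset Y$ be a conical isomorphism. The formula $Tx=i(x^+)-i(x^-)$ defines a one-to-one linear map $T:E\to Y$, which we call the \emph{extension} of $i$. Since $i$ and $i^{-1}$ are continuous at $0$, there are $c_1,c_2>0$ such that
\begin{equation}\label{eq:dist}
c_1\|x\|\le\|Tx\|\le c_2\|x\|\quad\text{for }x\in E_+.
\end{equation}
In particular, $T$ is bounded. The least possible ratio $c_2/c_1$ is the \emph{distortion} of $i$.

The next observation supplements the transport of convex functions in Section 3 of \cite{les}. It shows that directional derivatives do not distinguish $E_+$ from a conical copy of it.

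\begin{proposition}\label{prop:convex}
A function $F:A\to E$ is $E_+$-convex if and only if $T\circ F$ is $K$-convex. In that case $F'(x_0;h)$ exists if and only if $(T\circ F)'(x_0;h)$ exists.
\end{proposition}

\begin{proof}
The first assertion holds because $T^{-1}(K)=E_+$. The difference quotients of an $E_+$-convex function are monotone in $t$, so any two of them differ by an element of $\pm E_+$. By \eqref{eq:dist}, they satisfy the Cauchy condition if and only if their images do.
\end{proof}

For $L_p^+$, small distortion makes the extension a linear embedding.

\begin{proposition}\label{prop:small}
If a conical isomorphism of $L_p^+$ has distortion $\gamma<2^{1/q}$, then its extension $T$ is an isomorphic embedding of $L_p$.
\end{proposition}

\begin{proof}
We may assume that \eqref{eq:dist} holds with $c_1=1$ and $c_2=\gamma$. Let $x\neq0$ and $\|x^+\|_p\ge\|x^-\|_p$. Choose a norm-one $y^*$ with $y^*(Tx^+)=\|Tx^+\|$ and put $g=T^*y^*\in L_q$. Then $\|g^+\|_q\le\gamma$ and $\langle g,x^+\rangle\ge\|x^+\|_p$. Hence $\|g^+\one_{\{x>0\}}\|_q\ge1$, and
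$$\|g^+\one_{\{x<0\}}\|_q\le\rho:=(\gamma^q-1)^{1/q}<1.$$
Thus $\|Tx\|\ge\langle g,x\rangle\ge\|x^+\|_p-\rho\|x^-\|_p\ge\frac12(1-\rho)\|x\|_p$.
\end{proof}

If $Tx$ is small, then $T$ nearly identifies the disjoint positive vectors $x^+$ and $x^-$. The next lemma iterates this remark.

\begin{lemma}\label{lem:double}
Let $\{e_n\}\subset E_+$ be a normalized disjoint sequence. Let $T:E\to Y$ be an operator which is not an isomorphism on the span of any positive block sequence of $\{e_n\}$. Then for every $k\ge0$ and $\delta>0$ there are disjoint $x_1,\dots,x_{2^k}\in E_+$ such that $\|x_1\|=1$ and $\|Tx_i-Tx_1\|\le\delta$ for all $i$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that there are finite sets $A_1<A_2<\dots$ and disjoint positive vectors $x_{n,1},\dots,x_{n,2^k}\in\operatorname{span}\{e_j:j\in A_n\}$ such that
$$\|x_{n,1}\|=1,\qquad\delta_n:=\max_i\|Tx_{n,i}-Tx_{n,1}\|\to0.$$
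For $k=0$ take $x_{n,1}=e_n$.

Assume the statement for $k$, and pass to a subsequence with $\sum\delta_n<\infty$. Every tail of $\{x_{n,1}\}$ is a positive block sequence. So there are scalar sequences $c^m=(c^m_n)_n$ with successive finite supports such that
$$\Big\|\sum_nc^m_nx_{n,1}\Big\|=1,\qquad\Big\|T\sum_nc^m_nx_{n,1}\Big\|\to0.$$
By disjointness, $|c^m_n|\le1$. The $2^{k+1}$ vectors $z^\pm_{m,i}=\sum_n(c^m_n)^\pm x_{n,i}$ are positive and disjoint, and
$$\|Tz^\pm_{m,i}-Tz^\pm_{m,1}\|\le\sum_{n\ge m}\delta_n\to0,\qquad\|Tz^+_{m,1}-Tz^-_{m,1}\|\to0.$$
Changing the sign of $c^m$ if necessary, we have $\|z^+_{m,1}\|\ge1/2$. Division by $\|z^+_{m,1}\|$ gives the statement for $k+1$.
\end{proof}

\section{Construction of a normal cone}

In this section $p\ne2$. We weaken the norm of $L_p$ along a family of functions whose positive and negative parts have almost equal norms. The new norm will remain equivalent to the old one on $L_p^+$.

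Put $a_l=2^{l^3}$ for $l\ge0$. For $l\ge1$ let
$$W_l=\{u\in L_p:\ \|u\|_p\le1,\ \|u\|_\infty\le2^{-l}a_l,\ \|u\|_1\le2^{-l}a_{l-1}^{1-p}\}.$$
These sets are convex and symmetric. Functions from different sets are almost disjoint.

\begin{lemma}\label{lem:disj}
Let $v=\sum_lv_l$ be a finite sum with $v_l\in W_l$. Then
$$\|v\|_p=\Big(\sum_l\|v_l\|_p^p\Big)^{1/p}+O(1),\quad\|v^\pm\|_p=\Big(\sum_l\|v_l^\pm\|_p^p\Big)^{1/p}+O(1).$$
\end{lemma}

\begin{proof}
Let $B_l=\{|v_l|>a_{l-1}\}$. Then $\int_{B_l^c}|v_l|^p\le a_{l-1}^{p-1}\|v_l\|_1\le2^{-l}$ and $|B_l|\le2^{-l}a_{l-1}^{-p}$. So $\bigcup_{k>l}B_k$ has measure at most $a_l^{-p}$, and the restriction of $v_l$ to this set has norm at most $2^{-l}$. The sets $A_l=B_l\setminus\bigcup_{k>l}B_k$ are disjoint and $\sum_l\|v_l-v_l\one_{A_l}\|_p\le C$. The assertion follows.
\end{proof}

Choose a countable symmetric set $Q_l\subset W_l$ which is dense in $W_l$ for the norm of $L_p$. Let $\sigma$ be an injection from the finite sequences of elements of $\bigcup_lQ_l$ into the positive integers, such that $\sigma(\emptyset)=1$ and $\sigma$ increases when a sequence is extended. Put
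$$b(u)=\|u^+\|_p^p-\|u^-\|_p^p.$$

\begin{definition}
A sequence $s=(u_1,\dots,u_n)$, $n\ge0$, is \emph{special} if for all $i\le n$
$$u_i\in Q_{\sigma(u_1,\dots,u_{i-1})}\quad\text{and}\quad|b(u_1)+\dots+b(u_i)|\le1.$$
We write $d_s=\sum_iu_i$, $\beta_s=\sum_ib(u_i)$ and, if $n\ge1$, $u_s=u_n$.
\end{definition}

The special sequences form a countable tree under the extension order $\preceq$. Let $\ch(t)$ be the set of immediate successors of $t$. Since $b$ is odd and $|b|\le1$ on each $W_l$, for every $u\in Q_{\sigma(t)}$ at least one of $(t,u)$, $(t,-u)$ is special.

On $D=\operatorname{span}\{d_s\}$ define
$$\|d\|_D=\inf\Big\{\sum_s|\mu_s|:\ d=\sum_s\mu_sd_s\Big\},$$
where the sums are finite. Since $\|d_s\|_1\le1$, we have $\|d\|_1\le\|d\|_D$. Given a representation of $d$ with $\sum|\mu_s|\le1$, put
\begin{equation}\label{eq:tree}
\lambda_t=\sum_{s\succeq t}\mu_s,\qquad m_t=\sum_{s\succeq t}|\mu_s|,\qquad v_t=\sum_{s\in\ch(t)}\lambda_su_s.
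\end{equation}
Then $d=\sum_tv_t$, $\sum_{s\in\ch(t)}m_s\le m_t\le1$ and $v_t\in m_tW_{\sigma(t)}\subset W_{\sigma(t)}$.

\begin{lemma}\label{lem:bal}
There is $M\ge1$, depending only on $p$, such that
$$\big|\|d^+\|_p-\|d^-\|_p\big|\le M\|d\|_D\quad\text{for }d\in D.$$
\end{lemma}

\begin{proof}
Let $d$ have a representation with $\sum|\mu_s|\le1$. Since $\sigma$ is injective, Lemma \ref{lem:disj} applies to $\sum v_t$. As $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$ for $x,y\ge0$, it suffices to prove that $|\sum_tb(v_t)|\le C$.

For each $t$ choose $t'\in\ch(t)$ with $m_{t'}$ maximal, and put $\delta_t=m_t^{p-1}(m_t-m_{t'})$. Then
$$m_t^p-\sum_{s\in\ch(t)}m_s^p\ge m_t(m_t^{p-1}-m_{t'}^{p-1})\ge\min\{1,p-1\}\,\delta_t.$$
The left sides add up to $m_\emptyset^p\le1$, so $\sum_t\delta_t\le C$.

Let $\varphi(\lambda)=\lambda|\lambda|^{p-1}$, so that $b(\lambda u)=\varphi(\lambda)b(u)$. Both $\|v_t-\lambda_{t'}u_{t'}\|_p$ and $|\lambda_t-\lambda_{t'}|$ are at most $m_t-m_{t'}$. On balls of radius $m_t$ about $0$, the maps $b$ and $\varphi$ are Lipschitz with constant $2pm_t^{p-1}$. Hence
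$$b(v_t)=\varphi(\lambda_{t'})(\beta_{t'}-\beta_t)+O(\delta_t),\qquad\varphi(\lambda_{t'})=\varphi(\lambda_t)+O(\delta_t).$$
Moreover $\sum_{s\in\ch(t)\setminus\{t'\}}|\varphi(\lambda_s)|\le\delta_t$, and $|\beta_s|\le1$ for all $s$. Therefore
$$b(v_t)=\sum_{s\in\ch(t)}\varphi(\lambda_s)\beta_s-\varphi(\lambda_t)\beta_t+O(\delta_t).$$
When we sum over $t$ the main terms cancel, because $\beta_\emptyset=0$.
\end{proof}

Put $\theta=\frac12|\frac1p-\frac12|$ and $w_j=(1-2^{-\theta p})2^{-j\theta p}$, so that $\sum_{j\ge0}w_j=1$. For $y\in L_p$ define
$$|y|_j=\inf_{d\in D}\big(\|y-d\|_p+2^jM\|d\|_D\big),\qquad\|y\|_Y=\Big(\sum_{j\ge0}w_j|y|_j^p\Big)^{1/p}.$$
These are norms, and
\begin{equation}\label{eq:norms}
\|y\|_1\le|y|_0\le\|y\|_Y\le\|y\|_p.
\end{equation}
For the rest of this section $Y$ is the completion of $(L_p,\|\cdot\|_Y)$, and $K$ is the set $L_p^+$ regarded as a cone in $Y$.

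If $s$ is special of length $n\ge1$, then $|d_s|_j\le\min\{Cn^{1/p},2^jM\}$ by Lemma \ref{lem:disj}. Splitting the sum over $j$ where $2^j$ passes $n^{1/p}$, we obtain
\begin{equation}\label{eq:special}
\|d_s\|_Y\le Cn^{(1-\theta)/p}.
\end{equation}

\begin{proposition}\label{prop:cone}
The space $Y$ is separable and superreflexive, and the cone $K$ is closed and normal. The identity map $L_p^+\to K$ is a conical isomorphism of distortion at most $2^{1/q}$.
\end{proposition}

\begin{proof}
Let $0\le f=x+d$ with $d\in D$. Put $A=\{d\ge0\}$, $\xi=\|x\one_A\|_p$, $\eta=\|x\one_{A^c}\|_p$ and $\delta=\|d^-\|_p$. On $A^c$ we have $x=f+d^-$, so $\|f\one_{A^c}\|_p^p+\delta^p\le\eta^p$. By Lemma \ref{lem:bal}, $\|f\one_A\|_p\le\xi+\delta+M\|d\|_D$. Since $(\xi+\delta)^p-\delta^p$ is nondecreasing in $\delta$ and $\delta\le\eta$, we get
\begin{align*}
\|f\|_p&\le\big((\xi+\delta)^p+\eta^p-\delta^p\big)^{1/p}+M\|d\|_D\\
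&\le\xi+\eta+M\|d\|_D\le2^{1/q}\big(\|x\|_p+M\|d\|_D\big).
\end{align*}
Thus
\begin{equation}\label{eq:cone}
2^{-1/q}\|f\|_p\le\|f\|_Y\le\|f\|_p\quad\text{for }f\in L_p^+.
\end{equation}
In particular, $K$ is normal. A sequence in $K$ which converges in $Y$ is bounded in $L_p$. So it has a weak cluster point in $L_p^+$, which must be its limit. Hence $K$ is closed.

Lemma \ref{lem:bal} also gives $\|y^+\|_p\le\|y^-\|_p+2|y|_0$ for all $y\in L_p$. Let $f_n,f\ge0$ and $\|f_n-f\|_Y\to0$. The functions $(f_n-f)^-$ are dominated by $f$ and tend to $0$ in $L_1$, so they tend to $0$ in $L_p$. By the last inequality, so do the functions $(f_n-f)^+$. This proves that the inverse map $K\to L_p^+$ is continuous.

Separability follows from \eqref{eq:norms}. Finally, let $Y_0$ be the completion of $(L_p,|\cdot|_0)$. For $y\in L_p$, the Peetre functional of the couple $(L_p,Y_0)$ at $2^j$ equals $|y|_j$ if $j\ge0$ and $2^j|y|_0$ if $j<0$. So $Y$ is isomorphic to a subspace of $(L_p,Y_0)_{\theta,p}$, and Theorem \ref{thm:beau} applies.
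\end{proof}

To study operators from $L_p$ into $Y$ we need two facts about sequences in $Y$. The first says that the bounded part of a weakly null sequence is controlled in $L_p$.

\begin{lemma}\label{lem:weak}
If $y_n\in L_p$ and $y_n\to0$ weakly in $L_1$, then for every $H>0$
$$\limsup_n\|\tau_Hy_n\|_p\le6\sup_n\|y_n\|_Y.$$
\end{lemma}

\begin{proof}
We may assume that $\sup_n\|y_n\|_Y<1$ and that $\|\tau_Hy_n\|_p$ converges. Write $y_n=x_n+\sum_s\mu_s^nd_s$ with $\|x_n\|_p\le1$ and $\sum_s|\mu^n_s|\le1$, and define $\lambda_t^n,m_t^n,v_t^n$ by \eqref{eq:tree}. Passing to a subsequence, assume that $\lambda^n_t\to\lambda_t$ and $m^n_t\to m_t$ for every $t$. Put
$$v_t=\sum_{s\in\ch(t)}\lambda_su_s,\qquad\rho_t=m_t-\sum_{s\in\ch(t)}m_s\ge0.$$
Summing level by level gives $\sum_t\rho_t\le1$. For a finite set $A\subset\ch(t)$,
$$\|v^n_t-v_t\|_p\le\sum_{s\in A}|\lambda^n_s-\lambda_s|+\Big(m^n_t-\sum_{s\in A}m^n_s\Big)+\sum_{s\in\ch(t)\setminus A}m_s.$$
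Hence $\limsup_n\|v^n_t-v_t\|_p\le\rho_t$.

Fix $L$. Put $v=\sum_{\sigma(t)\le L}v_t$ and $\Gamma=3B_{L_p}+2^{-L}B_{L_1}$, where $B$ denotes the closed unit ball. For large $n$,
$$y_n-v=\Big(x_n+\sum_{\sigma(t)\le L}(v^n_t-v_t)\Big)+\sum_{\sigma(t)>L}v^n_t\in\Gamma.$$
The set $\Gamma$ is convex, symmetric and weakly closed in $L_1$. So $v\in\Gamma$, and $y_n\in2\Gamma$ for large $n$. Since $\|\tau_Hy-\tau_Hx\|_p^p\le(2H)^{p-1}\|y-x\|_1$, we get
$$\lim_n\|\tau_Hy_n\|_p\le6+\big((2H)^{p-1}2^{1-L}\big)^{1/p}.$$
Now let $L\to\infty$.
\end{proof}

The second fact says that sequences which tend to $0$ in $L_1$ behave in $Y$ almost like the basis of $\ell_p$.

\begin{lemma}\label{lem:lp}
Let $e_n,x_n\in L_p$, where $\|e_n\|_1\to0$ and $\{|x_n|^p\}$ is uniformly integrable. Let $N$ be a power of $2$ and let $\eta>0$. There are $n_1<\dots<n_N$ such that, with $\Sigma=(\sum_i\|e_{n_i}\|_Y^p)^{1/p}$,
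\begin{gather}
\max_\zeta\Big\|\sum_i\zeta_ie_{n_i}\Big\|_Y\le5N^\theta\Sigma+2N\eta,\label{eq:upper}\\
\Sigma\le4N^\theta\max_\zeta\Big\|\sum_i\zeta_i(x_{n_i}+e_{n_i})\Big\|_Y+3N\eta.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
For $g\in L_q$ put $\|g\|_*=\sup_s|\langle g,d_s\rangle|$. The norm of $g$ as a functional on $(L_p,|\cdot|_j)$ is
\begin{equation}\label{eq:dual}
\max\{\|g\|_q,\ \|g\|_*/(2^jM)\}.
\end{equation}
For $\|g\|_q\le1$ let $g^{[L]}=g\one_{\{|g|\le a_L^{p-1}\}}$. The function $g-g^{[L]}$ has support of measure at most $a_L^{-p}$, and $\|g-g^{[L]}\|_1\le a_L^{-1}$. So for $u\in W_l$ we have
$$|\langle g^{[L]},u\rangle|\le2^{-l}\ \text{ if }l>L,\qquad|\langle g-g^{[L]},u\rangle|\le2^{-l}\ \text{ if }l\le L.$$
The indices $l$ increase strictly along a special sequence $s$. Hence $\langle g^{[L]},d_s\rangle$ differs by at most $1$ from $\langle g,d_t\rangle$ for some $t\preceq s$. This gives $\|g^{[L]}\|_*\le\|g\|_*+1$.

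Choose successively $L_1,n_1,L_1',L_2,n_2,L_2',\dots$, with $L_i<L_i'<L_{i+1}$ and $n_i<n_{i+1}$, so that
\begin{enumerate}
\item $\|x_n\one_A\|_p\le\eta$ for all $n$ whenever $|A|\le a_{L_1}^{-p}$,
\item $a_{L_i}^{p-1}\|e_{n_i}\|_1\le\eta$,
\item $\|e_{n_i}\one_A\|_p\le\eta$ whenever $|A|\le a_{L'_i}^{-p}$,
\item $a_{L_i'}^{p-1}(Na_{L_{i+1}}^{-p})^{1/q}\le1/N$.
\end{enumerate}
For $\|g\|_q\le1$ put $P_i(g)=g^{[L_i']}-g^{[L_i]}$. Then $\|P_i(g)\|_*\le2\|g\|_*+2$, and by (1)--(3)
\begin{equation}\label{eq:cut}
|\langle g-P_i(g),e_{n_i}\rangle|\le2\eta,\qquad|\langle P_i(g),x_{n_i}\rangle|\le\eta.
\end{equation}
Write $N=2^\kappa$ and note that $w_j=N^{\theta p}w_{j+\kappa}$.

To prove \eqref{eq:upper}, fix $j$ and let $g$ be a norming functional of $e=\sum\zeta_ie_{n_i}$ for $|\cdot|_j$. The functions $P_i(g)$ are restrictions of $g$ to disjoint sets, and $\|P_i(g)\|_*\le4\cdot2^jM$. By \eqref{eq:dual}, \eqref{eq:cut} and H\"older's inequality,
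\begin{align*}
|e|_j&\le\sum_i\Big(\|P_i(g)\|_q+\frac4N\Big)|e_{n_i}|_{j+\kappa}+2N\eta\\
&\le5\Big(\sum_i|e_{n_i}|_{j+\kappa}^p\Big)^{1/p}+2N\eta.
\end{align*}
Taking the $\ell_p$-norm in $j$ with the weights $w_j$ gives \eqref{eq:upper}.

To prove \eqref{eq:lower}, fix $j$ and let $g_i$ be a norming functional of $e_{n_i}$ for $|\cdot|_j$. Choose $c_i\ge0$ with $\sum c_i^q=1$ and $\sum c_i|e_{n_i}|_j=(\sum|e_{n_i}|_j^p)^{1/p}$. Put
$$g_\zeta=\sum_i\zeta_ic_iP_i(g_i),\qquad y_\zeta=\sum_i\zeta_i(x_{n_i}+e_{n_i}).$$
By (4), the restriction of $P_i(g_i)$ to the union of the supports of the later terms has $L_q$-norm at most $1/N$. Thus $\|g_\zeta\|_q\le2$. Also $\|g_\zeta\|_*\le4\cdot2^{j+\kappa}M$. By \eqref{eq:dual} and \eqref{eq:cut},
\begin{align*}
4\big(\E|y_\zeta|_{j+\kappa}^p\big)^{1/p}\ge\E\langle g_\zeta,y_\zeta\rangle&=\sum_ic_i\langle P_i(g_i),x_{n_i}+e_{n_i}\rangle\\
&\ge\Big(\sum_i|e_{n_i}|_j^p\Big)^{1/p}-3N\eta.
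\end{align*}
Taking the weighted $\ell_p$-norm in $j$ gives \eqref{eq:lower}.
\end{proof}

We can now show that every operator from $L_p$ into $Y$ sends some vector of a fixed norm close to $Q_l$, for each large $l$.

\begin{proposition}\label{prop:key}
There is $c_p>0$ with the following property. Let $S:L_p\to Y$ be an operator with $\|S\|\le1$, and let $\varepsilon>0$. Then for every sufficiently large $l$ there are $f\in L_p$ and $u\in Q_l$ such that
$$\|f\|_p=c_p,\qquad\|Sf-u\|_Y<\varepsilon.$$
\end{proposition}

\begin{proof}
It suffices to find $u\in W_l$ with $\|Sf-u\|_Y\le C\varepsilon$, where $\varepsilon<1$. The Haar system is a basis of $L_p$, and $L_p$ is dense in $Y$. After changing $S$ by an operator of norm at most $\varepsilon$, we may therefore assume that $\|S\|\le2$ and $Sh_J\in L_p$ for all $J$. Put $r=p/2$.

\smallskip
\emph{Step 1. A limit of square functions.}
Apply Lemma \ref{lem:ds} on a disjoint union of copies of $[0,1]$, one for each dyadic interval. We obtain finitely supported probability vectors $(\pi^k_n)_n$ such that, for every dyadic $I$,
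$$V_k(I):=\sum_n\pi^k_n\sum_{J\in\mathcal I_n,\,J\subset I}(Sh_J)^2\longrightarrow V(I)\quad\text{a.e.}$$
Passing to a subsequence, we assume that these vectors have successive supports. If $I'$ and $I''$ are the halves of $I$, then $V(I)=V(I')+V(I'')$ a.e.

For a dyadic interval $I$ and signs $\zeta_J$, put
$$f_k=\sum_n(\pi_n^k)^{1/2}\sum_{J\in\mathcal I_n,\,J\subset I}\zeta_Jh_J,\qquad z_k=Sf_k.$$
Apart from finitely many $k$, which we discard, the square function of $f_k$ is $\one_I$. Different $f_k$ involve different Haar functions. By \eqref{eq:haar}, for any $N$ distinct indices and any signs,
\begin{equation}\label{eq:l2}
C^{-1}N^{1/2}|I|^{1/p}\le\Big\|\sum_{i=1}^N\pm f_{k_i}\Big\|_p\le CN^{1/2}|I|^{1/p}.
\end{equation}
So $\{f_k\}$ is weakly null, and by \eqref{eq:norms} $\{z_k\}$ is weakly null in $L_1$. Lemma \ref{lem:weak} gives, for every $H$ and every choice of the signs $\zeta_J$,
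\begin{equation}\label{eq:trunc}
\limsup_k\|\tau_Hz_k\|_p\le C|I|^{1/p}.
\end{equation}
As $|\tau_Hz_k|\le H$, it follows that $\limsup_k\E\|\tau_Hz_k\|_p^p\le C|I|$. At each point, $z_k$ is a sum of random signs with variance $V_k(I)$. Using \eqref{eq:kh} and Fatou's lemma, and letting $H\to\infty$, we obtain
\begin{equation}\label{eq:V}
\int V(I)^r\le C|I|.
\end{equation}

\smallskip
\emph{Step 2. Very small and very large values of $V$ are negligible.}
Put
$$\Phi=\sup_m\sum_{I\in\mathcal I_m}V(I)^r,\qquad\Phi_R=\sup_m\sum_{I\in\mathcal I_m}V(I)^r\one_{\{V(I)\notin[1/R,R]\}}.$$
We claim that $\int\Phi_R\to0$ as $R\to\infty$. If $r>1$, then $\Phi=V([0,1])^r$. If $r<1$, the sums defining $\Phi$ increase with $m$. In both cases $\Phi$ is integrable by \eqref{eq:V}. So it suffices to prove that $\Phi_R\to0$ at each point where $V$ is additive and $\Phi$ is finite. Fix such a point and let $R>V([0,1])$, so that no $V(I)$ exceeds $R$.

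If $r>1$, then $\Phi_R\le R^{1-r}V([0,1])\to0$. If $r<1$, identify dyadic intervals with cylinders in $\{0,1\}^{\mathbb N}$, so that $V$ becomes a finite measure. Its nonatomic part $V_c$ has total mass at most $\Phi\max_{I\in\mathcal I_m}V_c(I)^{1-r}$, and this tends to $0$ as $m\to\infty$. Thus $V$ is purely atomic. Its masses $\alpha_i$ satisfy $\sum\alpha_i^r\le\Phi$, and $\Phi_R\le\sum_{\alpha_i<1/R}\alpha_i^r\to0$. The claim is proved.

Fix $R$ with $\int\Phi_R\le\varepsilon^p$, and let $m$ be arbitrary. There is $I\in\mathcal I_m$ such that the set $G=\{1/R\le V(I)\le R\}$ satisfies
\begin{equation}\label{eq:G}
\int_{G^c}V(I)^r\le\varepsilon^p|I|,\qquad|G|\le CR^r|I|.
\end{equation}
Here the second inequality follows from \eqref{eq:V}. From now on $f_k$ and $z_k$ correspond to this interval.

\smallskip
\emph{Step 3. A decomposition of $z_k$.}
Put $R_1=R^{1/2}/\varepsilon$ and $U_k=\one_G\,\tau_{R_1}z_k$, and let $H\ge R_1$. By \eqref{eq:kh}, the function $\E|\tau_Hz_k-U_k|^p$ is at most $CV_k(I)^r$ on $G^c$. On $G$ it is at most $R_1^{-p}\E|z_k|^{2p}\le CR_1^{-p}V_k(I)^p$. It is also bounded by $H^p$. So Fatou's lemma, \eqref{eq:V} and \eqref{eq:G} give
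$$\limsup_k\E\|\tau_Hz_k-U_k\|_p^p\le C\varepsilon^p|I|.$$
Different $z_k$ involve different signs. Hence we can pass to a subsequence, fix the signs $\zeta_J$, and find $H_k\to\infty$ such that the functions $x_k=\tau_{H_k}z_k$ satisfy
\begin{equation}\label{eq:xU}
\|x_k-U_k\|_p\le C\varepsilon|I|^{1/p}.
\end{equation}
This inequality persists if $H_k$ is decreased, as long as $H_k\ge R_1$.

Pass to a further subsequence so that $\psi(H)=\lim_k\|\tau_Hz_k\|_p$ exists for every positive integer $H$. By \eqref{eq:trunc}, $\sup\psi\le C|I|^{1/p}$. Let $H_k\to\infty$ so slowly that $\|x_k\|_p\to\sup\psi$. For $H\le H_k$ we have $|x_k-\tau_Hz_k|^p\le|x_k|^p-|\tau_Hz_k|^p$. Hence
$$\lim_{H\to\infty}\limsup_k\|x_k-\tau_Hz_k\|_p=0,$$
and $\{|x_k|^p\}$ is uniformly integrable.

Put $e_k=z_k-x_k$. Since $\{z_k\}$ is uniformly integrable, $\|e_k\|_1\to0$. Thus Lemma \ref{lem:lp} applies to $\{e_k\}$ and $\{x_k\}$. After discarding finitely many terms we also have
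\begin{equation}\label{eq:bounds}
\|U_k\|_p\le\|x_k\|_p\le C|I|^{1/p},\qquad\|e_k\|_Y\le C|I|^{1/p}.
\end{equation}

\smallskip
\emph{Step 4. Removal of $e_k$.}
We find $f,u\in L_p$ such that
\begin{equation}\label{eq:goal}
\begin{gathered}
\|f\|_p\ge C^{-1}|I|^{1/p},\qquad\|Sf-u\|_Y\le C\varepsilon|I|^{1/p},\\
\|u\|_p\le C|I|^{1/p},\qquad|u|\le R_2\one_G,
\end{gathered}
\end{equation}
where $R_2$ does not depend on $m$.

Let $p<2$. By \eqref{eq:lower} and \eqref{eq:l2}, for every power $N$ of $2$,
$$N^{1/p}\inf_k\|e_k\|_Y\le CN^{\theta+1/2}|I|^{1/p}.$$
Since $\theta+1/2<1/p$, the infimum is $0$. Choose $k$ with $\|e_k\|_Y\le\varepsilon|I|^{1/p}$. Then \eqref{eq:goal} holds with $f=f_k$, $u=U_k$ and $R_2=R_1$.

Let $p>2$. Since $\theta+1/p<1/2$, there is a power $N$ of $2$, depending only on $p$ and $\varepsilon$, with $N^{\theta+1/p-1/2}\le\varepsilon$. By \eqref{eq:upper} and \eqref{eq:bounds}, there are $k_1<\dots<k_N$ such that for all signs
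$$\Big\|N^{-1/2}\sum_i\zeta_ie_{k_i}\Big\|_Y\le C\varepsilon|I|^{1/p}.$$
As $L_p$ has type $2$, \eqref{eq:xU} and \eqref{eq:bounds} give
$$N^{-1/2}\,\E\Big(\Big\|\sum_i\zeta_iU_{k_i}\Big\|_p+\frac1\varepsilon\Big\|\sum_i\zeta_i(x_{k_i}-U_{k_i})\Big\|_p\Big)\le C|I|^{1/p}.$$
Fix signs for which the bracket does not exceed its average. Then \eqref{eq:goal} holds with $f=N^{-1/2}\sum\zeta_if_{k_i}$, $u=N^{-1/2}\sum\zeta_iU_{k_i}$ and $R_2=N^{1/2}R_1$.

\smallskip
\emph{Step 5. The choice of $m$.}
Multiply $f$ and $u$ by $c_p/\|f\|_p$. By \eqref{eq:goal}, if $c_p$ is small enough in terms of $p$, the new functions satisfy $\|u\|_p\le1$ and $\|Sf-u\|_Y\le C\varepsilon$. By \eqref{eq:G} and \eqref{eq:goal}, there is $R_3$ independent of $m$ such that
$$\|u\|_\infty\le R_32^{m/p},\qquad\|u\|_1\le|G|^{1/q}\le R_3(2^{m/p})^{1-p}.$$
Given $l$, choose $m$ with $(a_{l-1}a_l)^{1/2}\le2^{m/p}\le2(a_{l-1}a_l)^{1/2}$. Since $a_l/a_{l-1}\ge2^{l^2}$,
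$$\|u\|_\infty\le2R_32^{-l^2/2}a_l,\qquad\|u\|_1\le R_32^{-(p-1)l^2/2}a_{l-1}^{1-p}.$$
So $u\in W_l$ when $l$ is large.
\end{proof}

\section{Main results}

We begin with the positive answer.

\begin{theorem}\label{thm:A}
Let $E$ be a Banach lattice with an upper $r$-estimate for some $r>1$, and let $Y$ be a Banach space. Let $T:E\to Y$ be an operator such that $\|Tx\|\ge c\|x\|$ for all $x\in E_+$, where $c>0$. Then every normalized disjoint sequence in $E_+$ has a positive block sequence on whose closed span $T$ is an isomorphism.

In particular, for $1<p<\infty$, the cone $\ell_p^+$ embeds conically in $Y$ if and only if $Y$ contains a subspace isomorphic to $\ell_p$.
\end{theorem}

\begin{proof}
Suppose that some sequence has no such block sequence. Take $x_1,\dots,x_{2^k}$ from Lemma \ref{lem:double}. Then $\|Tx_1\|\ge c$ and $c\|x_i\|\le\|Tx_i\|\le\|T\|+\delta$. If $B$ is the constant of the upper estimate,
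$$2^k(c-\delta)\le\Big\|T\sum_ix_i\Big\|\le\|T\|\,B\,2^{k/r}\,\frac{\|T\|+\delta}{c}.$$
Letting $\delta\to0$ gives $2^{k(1-1/r)}\le B\|T\|^2/c^2$, which is false for large $k$.

By \eqref{eq:dist}, this applies to the extension of a conical isomorphism of $\ell_p^+$, and every block sequence in $\ell_p$ spans a copy of $\ell_p$. Conversely, a linear embedding of $\ell_p$ restricts to a conical isomorphism of $\ell_p^+$.
\end{proof}

The cone $K_{\{x_n\}}$ of a basis $\{x_n\}$ consists of the vectors with nonnegative coefficients. A basis is unconditional if and only if its cone is normal and generating (Theorem 16.3 of \cite{singer}). Theorem \ref{thm:A} gives information when the cone is not generating.

\begin{corollary}
Let $\{x_n\}$ be a basis of $Y$ whose cone is normal. Assume that for some $r>1$ and $B$ we have $\|\sum y_i\|\le B(\sum\|y_i\|^r)^{1/r}$ whenever $y_1,\dots,y_k\in K_{\{x_n\}}$ have disjoint supports. Then $\{x_n\}$ has an unconditional positive block sequence.
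\end{corollary}

\begin{proof}
Let $E$ be the completion of the finitely supported sequences under the lattice norm $\|(\alpha_n)\|=\sup\{\|\sum\gamma_nx_n\|:|\gamma_n|\le|\alpha_n|\}$. By normality, this norm is equivalent to $\|\sum|\alpha_n|x_n\|$. So $E$ has an upper $r$-estimate, and Theorem \ref{thm:A} applies to $T(\alpha_n)=\sum\alpha_nx_n$.
\end{proof}

For $L_p$ the answer is negative.

\begin{theorem}\label{thm:B}
Let $1<p<\infty$, $p\ne2$. There are a separable superreflexive Banach space $Y$ and a closed normal cone $K\subset Y$ such that
\begin{enumerate}
\item there is a conical isomorphism of $L_p^+$ onto $K$ with distortion $2^{1-1/p}$,
\item no subspace of $Y$ is isomorphic to $L_p$.
\end{enumerate}
Every Banach space in which $L_p^+$ embeds conically with distortion less than $2^{1-1/p}$ contains a subspace isomorphic to $L_p$.
\end{theorem}

\begin{proof}
The last assertion is Proposition \ref{prop:small}. Let $Y$ and $K$ be as in Section 4. In view of Propositions \ref{prop:small} and \ref{prop:cone}, it remains to prove (2).

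Suppose that $S:L_p\to Y$ is an operator with $\delta\|f\|_p\le\|Sf\|_Y\le\|f\|_p$ for all $f$, where $\delta>0$. Fix $n$ and disjoint intervals $A_1,\dots,A_n\subset[0,1]$ of positive length. Each $L_p(A_i)$ is isometric to $L_p$. So there is $L$ such that the conclusion of Proposition \ref{prop:key}, with $\varepsilon=1/n$, holds for all $l\ge L$ and for each of the $n$ restrictions of $S$.

Since $Q_1$ is infinite and $\sigma$ is injective, there is $u_0\in Q_1$ with $\sigma(u_0)\ge L$. The one-term sequence $(u_0)$ is special. Suppose that $(u_0,\dots,u_{i-1})$ is special, where $1\le i\le n$. Its code $l=\sigma(u_0,\dots,u_{i-1})$ is at least $L$. So there are $f_i\in L_p(A_i)$ and $u_i\in Q_l$ with
$$\|f_i\|_p=c_p,\qquad\|Sf_i-u_i\|_Y<1/n.$$
After changing the signs of both $f_i$ and $u_i$ if necessary, the sequence $(u_0,\dots,u_i)$ is special.

The functions $f_1,\dots,f_n$ are disjoint, and $\|u_0\|_Y\le1$. By \eqref{eq:special},
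$$\delta c_pn^{1/p}\le\Big\|S\sum_{i=1}^nf_i\Big\|_Y\le\Big\|\sum_{i=0}^nu_i\Big\|_Y+2\le C(n+1)^{(1-\theta)/p}+2.$$
This is false for large $n$.
\end{proof}

By Proposition \ref{prop:convex}, every $L_p^+$-convex function can be moved to this space $Y$ without affecting the existence of its directional derivatives, although $L_p$ does not embed in $Y$.

Normalized disjoint sequences in $L_p$ span $\ell_p$, and $L_2$ is isomorphic to $\ell_2$. So Theorems \ref{thm:A} and \ref{thm:B} give the following.

\begin{corollary}
Let $1<p<\infty$. Every Banach space in which $L_p^+$ embeds conically contains a subspace isomorphic to $\ell_p$. All such spaces contain a subspace isomorphic to $L_p$ if and only if $p=2$.
\end{corollary}

Lemma \ref{lem:bal} depends on $p>1$, and we do not settle the question for $L_1^+$.

\end{document}
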